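# Estimating properties of a quantum state by operator shadows with quadratically fewer settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator shadow estimates the expectation value of an $n$-qubit observable by sampling its Pauli terms according to their coefficients $h$. For accuracy $\epsilon$, it uses $\mathcal O(\|h\|_1^2/\epsilon^2)$ copies of the state and up to as many measurement settings. We ask how many settings are really needed. We show that $\mathcal O(\sqrt n\,\|h\|_1/\epsilon)$ nonadaptive settings suffice, with the same order of copies and an unbiased estimator. Linear estimators cannot achieve this. We also prove a matching lower bound for adaptive protocols that measure arbitrary Pauli strings or product bases. This determines the worst-case trade-off between settings and copies within a constant factor, up to an exponentially large number of copies. Moreover, for every observable, any $N$-copy protocol that measures Pauli strings can be replaced by one with $\mathcal O(\sqrt{nN})$ settings. The post-processing is efficient for two-body Hamiltonians, and we give cryptographic evidence that it cannot be efficient in general.

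## I. Introduction

An experiment that estimates an expectation value pays for two resources: copies of the state, and measurement settings. Each new setting has to be compiled, loaded or calibrated, whereas repeating a setting is often cheap.

Flammia and Liu [1] estimated fidelities by importance sampling of Pauli strings. Guo, Pan and Rebentrost [2] analyzed $\ell_1$-sampling for a general observable $O=\sum_i h_iP_i$ and called the sampled sketch an *operator shadow*. They draw $T$ strings and measure each one $M$ times. Their variance bound is of order $\|h\|_1^2/T$ however large $M$ is, so they take $M$ constant. Classical shadows [3], their biased and derandomized versions [4, 5], and grouping methods can reduce the number of copies; see Ref. [6] for a recent comparison.

The number of settings has been studied mainly for classical shadows. Helsen and Walter [7] and Zhou and Liu [8] analyzed the reuse of random circuits. Vermersch *et al.* [9] subtracted the prediction of a known approximation to the state, and Yang *et al.* [10] developed this method for fidelity estimation. These are the closest earlier works. They improve the coefficient of $1/T$ for suitable states or observables, but the variance retains a term of order $1/T$. Yang, Chen and Zhu [11] solved a different problem, the number of bases in an ensemble that is optimal for all observables at once.

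In this paper, we ask how small an operator shadow can be when nothing is known about the state. We allow a setting to be any Pauli string or any product basis. With $T$ settings and $N$ copies, where $T\le N\le 2^{cn}$ for a constant $c>0$, we prove that the optimal worst-case error is

$$
\Theta\!\left(\|h\|_1\left[\frac1{\sqrt N}+\min\left\{\frac1{\sqrt T},\frac{\sqrt n}{T}\right\}\right]\right).\tag{1}
$$

Thus the Monte Carlo rate in $T$ is optimal only up to $T\approx n$. Beyond that point, $N$ copies can be used at full efficiency with about $\sqrt{nN}$ settings. Only the post-processing and the number of repetitions differ from Ref. [2].

The upper bound combines two known ideas. The first is to learn the main part of an integrand and sample the remainder. It goes back to Bakhvalov [12] and underlies regression control variates [13] and the Hutch++ trace estimator [14]. The second is online learning of density matrices by matrix exponentiated gradient [15, 16]. For the lower bound, we hide many random signs in a Riesz product of commuting Pauli strings. The strings are chosen so that any product basis reveals essentially one parity of the signs.

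## II. Preliminaries

Let $O=\sum_{i=1}^L h_iP_i$ be a known observable on $n$ qubits, where the $P_i$ are distinct Pauli strings. For the unknown state $\rho$, write $x_i=\mathrm{Tr}[P_i\rho]$. We denote the spectral and trace norms by $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm tr}$. The relative entropy is $D(\rho\|\sigma)=\mathrm{Tr}[\rho(\ln\rho-\ln\sigma)]$.

**Definition 1 (Settings and protocols).** A *setting* is either the two-outcome measurement of a Pauli string, or the measurement of all qubits in a product of single-qubit orthonormal bases. A *$(T,N)$-protocol* measures copies of $\rho$ one at a time, choosing settings randomly and adaptively. On every run it uses at most $N$ copies and at most $T$ distinct settings. It has *accuracy* $\epsilon$ if, for every $\rho$, its output is within $\epsilon$ of $\mathrm{Tr}[O\rho]$ with probability at least $2/3$.

The plain operator shadow [2] draws $i$ with probability $|h_i|/\|h\|_1$, measures $P_i$, and multiplies the outcome by $\|h\|_1\,\mathrm{sign}(h_i)$. The mean of $T$ such values is unbiased and has variance at most $\|h\|_1^2/T$.

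We will use the following standard fact.

**Lemma 1.** *Let $\kappa=1/(4\sqrt N)$. Suppose a protocol makes $N$ adaptively chosen observations with values $\pm1$. Suppose that under two hypotheses the means of each available observation lie in $[-1/2,1/2]$ and differ by at most $\kappa$. Then the two transcripts have total variation distance less than $1/3$. In particular, if the protocol has accuracy $\epsilon$, the two target values differ by at most $2\epsilon$.*

*Proof.* For means $a$ and $b$, the relative entropy is at most the $\chi^2$ divergence $(a-b)^2/(1-b^2)\le 1/(12N)$. The chain rule and Pinsker's inequality bound the distance by $\sqrt{1/24}$. Two disjoint success intervals would require distance at least $1/3$. ∎

## III. Operator shadow with a learned control variate

The idea is to predict all the $x_i$ from the earlier rounds, and to use each new sample only to correct the prediction. The predictions are gradients of a potential.

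**Definition 2 (Potential).** A differentiable function $\Phi:\mathbb R^L\to\mathbb R$ is a *potential of size $D$ for $x$* if $\Phi(0)=0$ and, for all $\theta\in\mathbb R^L$, $i\in[L]$ and $g\in\mathbb R$,

$$
\Phi(\theta)\ge\langle\theta,x\rangle-D,\qquad
\Phi(\theta+ge_i)\le\Phi(\theta)+g\,\partial_i\Phi(\theta)+g^2/2 .
$$

> **Algorithm 1: $\ell_1$-sampling operator shadow with learning**
>
> **Input:** the coefficients $h$, a function $\Phi$, integers $T$ and $M$, and copies of $\rho$.
>
> Set $\theta_1=0$. For $t=1,\dots,T$:
> 1. Draw $j_t\in[L]$ with probability $|h_{j_t}|/\|h\|_1$.
> 2. Measure $P_{j_t}$ on $M$ copies, and let $y_t$ be the mean outcome.
> 3. Compute the prediction $z_t=\nabla\Phi(\theta_t)$ and the residual $g_t=y_t-z_{t,j_t}$.
> 4. Set $o_t=\langle h,z_t\rangle+\|h\|_1\,\mathrm{sign}(h_{j_t})\,g_t$ and $\theta_{t+1}=\theta_t+g_te_{j_t}$.
>
> **Output:** $\hat o=\frac1T\sum_t o_t$.

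Steps 1 and 2 do not depend on earlier outcomes, so all the data can be collected before any post-processing.

**Lemma 2 (Total prediction error).** *If $\Phi$ is a potential of size $D$ for $x$, then*

$$
\sum_{t=1}^T\mathbb E[g_t^2]\le 2D+\frac{2T}{M}.\tag{2}
$$

*Moreover, $\hat o$ is unbiased and $\mathbb V[\hat o]\le \|h\|_1^2\,T^{-2}\sum_t\mathbb E[g_t^2]$.*

*Proof.* Let $\Psi_t=\Phi(\theta_t)-\langle\theta_t,x\rangle+D$. Then $\Psi_1=D$ and $\Psi_t\ge0$. Let $\xi_t=y_t-x_{j_t}$ be the shot noise. Since $z_{t,j_t}-x_{j_t}=\xi_t-g_t$, we have

$$
\Psi_{t+1}-\Psi_t\le g_t(z_{t,j_t}-x_{j_t})+\frac{g_t^2}{2}=-\frac{g_t^2}{2}+g_t\xi_t .\tag{3}
$$

Given the earlier rounds and $j_t$, the difference $g_t-\xi_t$ is fixed, while $\xi_t$ has mean zero and variance at most $1/M$. Hence $\mathbb E[g_t\xi_t]=\mathbb E[\xi_t^2]\le1/M$. Summing Eq. (3) over $t$ gives Eq. (2).

The vector $z_t$ is determined by the earlier rounds. Given those rounds, $o_t$ has mean

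$$
\langle h,z_t\rangle+\sum_i h_i(x_i-z_{t,i})=\mathrm{Tr}[O\rho],
$$

and its variance is at most $\|h\|_1^2$ times the conditional mean of $g_t^2$. The errors $o_t-\mathrm{Tr}[O\rho]$ are therefore martingale differences, and their variances add. ∎

**Theorem 1 (Operator shadow with learning).** *Fix a full-rank state $\sigma_0$, and run Algorithm 1 with*

$$
\Phi(\theta)=\ln\mathrm{Tr}\exp\Big(\ln\sigma_0+\sum_i\theta_iP_i\Big).
$$

*For every $\rho$, the output is unbiased and*

$$
\mathbb V[\hat o]\le 2\|h\|_1^2\left(\frac{D(\rho\|\sigma_0)}{T^2}+\frac1{TM}\right).\tag{4}
$$

*For $\sigma_0=\mathbb I/2^n$, every state satisfies $D(\rho\|\sigma_0)\le n\ln2$.*

*Proof.* Clearly $\Phi(0)=0$. Define the state

$$
\sigma_\theta=\exp\Big(\ln\sigma_0+\sum_i\theta_iP_i-\Phi(\theta)\,\mathbb I\Big).
$$

The first condition of Definition 2 holds with $D=D(\rho\|\sigma_0)$, because

$$
0\le D(\rho\|\sigma_\theta)=D(\rho\|\sigma_0)-\langle\theta,x\rangle+\Phi(\theta).
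$$

Duhamel's formula gives $\partial_i\Phi=\mathrm{Tr}[P_i\sigma_\theta]$ and

$$
\partial_i^2\Phi=\int_0^1\mathrm{Tr}[\sigma_\theta^{a}P_i\sigma_\theta^{1-a}P_i]\,da-\mathrm{Tr}[P_i\sigma_\theta]^2 .
$$

By Hölder's inequality, the integrand is at most $\|P_i\|_\infty^2=1$. This proves the second condition, and Lemma 2 applies. ∎

**Corollary 1.** *Let $\Lambda\ge\max\{\|h\|_1,\epsilon\}$. There is a nonadaptive protocol of accuracy $\epsilon$ that uses $\mathcal O(\Lambda^2/\epsilon^2)$ copies and*

$$
\mathcal O\big(\min\{\Lambda^2/\epsilon^2,\ \sqrt n\,\Lambda/\epsilon\}\big)
$$

*distinct Pauli strings.*

*Proof.* If $\Lambda/\epsilon\le\sqrt n$, use the plain operator shadow. Otherwise take $\sigma_0=\mathbb I/2^n$, $T=\lceil3\sqrt n\Lambda/\epsilon\rceil$ and $M=\lceil12\Lambda^2/(T\epsilon^2)\rceil$. Then $TM=\mathcal O(\Lambda^2/\epsilon^2)$ and $\mathbb V[\hat o]\le\epsilon^2/3$. Apply Chebyshev's inequality. ∎

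In the perfect query model of Ref. [2], where $y_t=x_{j_t}$, the second term of Eq. (4) disappears. Accuracy $\|h\|_1\epsilon$ then takes $\mathcal O(\sqrt n/\epsilon)$ queries, compared with $\mathcal O(1/\epsilon^2)$ there. If $O$ acts on only $k$ qubits, $n$ can be replaced by $k$. The proof also works when the $P_i$ are arbitrary Hermitian operators of norm at most one, such as normalized groups of commuting terms.

The constants are small. Take $n=12$ and root mean squared error $10^{-3}\|h\|_1$. The plain bound asks for $10^6$ sampled strings. Equation (4) asks for about $5800$ strings and $4\times10^6$ copies.

### A. Generalization to multiple observables

The cost of learning has to be paid only once.

**Corollary 2.** *Let $O_1,\dots,O_K$ have Pauli $\ell_1$ norms at most $\Lambda$, and let $\epsilon\le\Lambda/\sqrt n$. There are unbiased estimates with average variance at most $\epsilon^2$ that use $\mathcal O(K+\sqrt{nK}\,\Lambda/\epsilon)$ settings and $\mathcal O(K\Lambda^2/\epsilon^2)$ copies in total.*

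*Proof.* Index $\theta$ by all the strings that occur. Run $T$ rounds for each observable in turn, without resetting $\theta$. The proof of Eq. (2) does not use the distribution of $j_t$, so it applies to all $KT$ rounds together. The average variance is therefore at most

$$
2\Lambda^2\left(\frac{n\ln2}{KT^2}+\frac1{TM}\right).
$$

Take $T=\lceil3\sqrt{n/K}\,\Lambda/\epsilon\rceil$ and $M=\lceil12\Lambda^2/(T\epsilon^2)\rceil$. ∎

### B. Time complexity

For an observable on $k$ qubits, each round of Theorem 1 computes one Gibbs state. This takes $\mathcal O(2^{3k})$ arithmetic operations, the same order as constructing the data structure of Ref. [2]. For structured observables on many qubits, it suffices to learn a matrix of second moments.

**Theorem 2 (Polynomial-time post-processing).** *Suppose we are given $m$ Pauli strings $A_1,\dots,A_m$ such that every $P_i$ equals $\pm A_aA_b$ for some $a,b$. Then the data of Algorithm 1 yield an unbiased estimate with*

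$$
\mathbb V[\hat o]\le4\|h\|_1^2\left(\frac{4m\ln2+1}{T^2}+\frac1{TM}\right),
$$

*computable in time polynomial in $n,m,L,T$ and $M$.*

The proof is in Appendix A. For a sum of one- and two-qubit terms, we can take $m=3n+1$, which recovers Corollary 1 in polynomial time. For a fermionic Hamiltonian on $n$ modes with quadratic and quartic terms, take the identity and the quadratic Majorana monomials. Then $m=\mathcal O(n^2)$, and $\mathcal O(n\|h\|_1/\epsilon)$ strings suffice.

Some structure appears to be necessary. We use the standard assumption that local pseudorandom generators with polynomial stretch exist [17, 18].

**Assumption 1.** For every $a>1$, there are a constant $k$, a predicate $f:\{\pm1\}^k\to\{\pm1\}$, and maps $\mathcal G_r:\{\pm1\}^r\to\{\pm1\}^{\lceil r^a\rceil}$ with the following properties. Each output bit is $f$ applied to a fixed tuple of input bits. Every polynomial-size circuit family distinguishes the output on a uniform input from a uniform string with advantage $o(1)$.

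**Theorem 3 (Computational barrier).** *Under Assumption 1, for every $a>1$ there are a constant $k$ and observables $O_r$ on $kr+1$ qubits, with $\|h\|_1=1$ and $L=\lceil r^a\rceil$ terms of weight $k+1$, for which the following holds. For some $\epsilon=\Theta(L^{-1/2})$ and all large $r$, a polynomial-time classical algorithm that reaches accuracy $\epsilon$ from exact queries to the values $\mathrm{Tr}[P_i\rho]$, $i\in[L]$, needs at least $2^{-k}/(200\epsilon^2)$ queries.*

The proof is in Appendix B. On these instances, Theorem 1 needs only $\mathcal O(r^{(a+1)/2})$ queries, while efficient algorithms need $\Omega(r^a)$.

## IV. Comparison with other protocols

A product basis returns $n$ bits, so it might be much more informative than one Pauli string. We first construct a family of states for which it is not. In this section, $n$ is sufficiently large and $m=\lfloor n/32\rfloor$.

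**Lemma 3 (Encoding).** *There are signed Hermitian Pauli strings $Q_u$, $u\in\mathbb F_2^m$, with $Q_uQ_v=Q_{u+v}$ and the following property. For distinct nonzero $u$ and $v$, the single-qubit factors of $Q_u$ and $Q_v$ anticommute on at least $4m$ qubits.*

*Proof.* Choose independent uniform linear forms $a_j,b_j$ on $\mathbb F_2^m$. Set

$$
Q_u=\bigotimes_{j=1}^{16m}(X\otimes X)^{a_j(u)}(Z\otimes Z)^{b_j(u)},
$$

with the identity on the remaining qubits. The group law holds because $X\otimes X$ and $Z\otimes Z$ commute.

Distinct nonzero $u,v$ are linearly independent, so $(a_j(u),b_j(u),a_j(v),b_j(v))$ is uniform. The factors of $Q_u$ and $Q_v$ thus anticommute on both qubits of pair $j$ with probability $3/8$. By Hoeffding's inequality, fewer than $2m$ pairs have this property with probability at most $e^{-2m}$. Since $4^me^{-2m}<1$, some choice works for all $u,v$. ∎

In particular, $Q_u$ is traceless for $u\ne0$. We call a state *encoded* if it has the form $\rho=2^{-n}\sum_u x_uQ_u$. In that case $x_u=\mathrm{Tr}[Q_u\rho]$.

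**Lemma 4 (A setting sees one coefficient).** *For every setting, there are an index $u^*$ and distributions $p_\lambda$, $\lambda\in[-1,1]$, with the following properties. On every encoded state, the outcome distribution is within $2^{-m}$ of $p_{x_{u^*}}$ in total variation. The distance between $p_\lambda$ and $p_{\lambda'}$ is at most $|\lambda-\lambda'|/2$.*

*Proof.* A Pauli string has mean $\pm x_u$ if it equals $\pm Q_u$, and mean zero otherwise. This settles the first kind of setting.

For a product basis $\{|e\rangle\}$, the number $\alpha_u=|\langle e|Q_u|e\rangle|$ does not depend on $e$. Anticommuting single-qubit Pauli matrices have squared expectations summing to at most one, so the product of their expectations has modulus at most $1/2$. Lemma 3 therefore gives $\alpha_u\alpha_v\le2^{-4m}$ for distinct nonzero $u,v$.

Let $u^*$ maximize $\alpha_u$ over $u\neq0$. All other nonzero $u$ have $\alpha_u\le2^{-2m}$, and these values sum to at most $2^{-m}$. Hence $p_\lambda(e)=2^{-n}(1+\lambda\langle e|Q_{u^*}|e\rangle)$ has both properties. ∎

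### A. Linear estimators

Call a protocol *linear* if it chooses its measurements in advance, possibly at random, and outputs a sum of functions of the individual outcomes. This covers the sample-mean estimators of importance sampling, qubit-wise commuting grouping, and biased or derandomized Pauli shadows. It allows any shot allocation and any control variate fixed in advance.

**Lemma 5.** *Let $2T<2^m$. There is an observable with $\|h\|_1=1$ for which every linear protocol using $T$ Pauli strings or Pauli bases has mean squared error at least $1/(4T)$ on some state. This holds for any number of copies.*

*Proof.* Let $O$ be the average of $2T$ distinct strings $Q_u$ with $u\ne0$, and let $h_u$ be the coefficient of $Q_u$ in $O$. Fix the random choices of the protocol. By Lemma 3, a Pauli basis diagonalizes at most one nonidentity $Q_u$. The mean output on an encoded state is therefore $\sum_uc_ux_u$, where at most $T$ of the $c_u$ with $u\ne0$ are nonzero.

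For $v\in\mathbb F_2^m$, the coefficients $x_u=(-1)^{u\cdot v}$ define an encoded state, since they give a normalized projector. Averaged over uniform $v$, the squared bias is

$$
\sum_u(h_u-c_u)^2\ge\frac{T}{(2T)^2}.
$$

Averaging over the random choices finishes the proof. ∎

### B. Arbitrary protocols

We next store $L\gg n$ signs in one state, each with bias of order $\sqrt{n/L}$. A protocol can also measure strings that do not occur in $O$, so we must control every coefficient of the state. For $s\in\{\pm1\}^L$ and $S\subseteq[L]$, write $s_S=\prod_{i\in S}s_i$.

**Lemma 6 (Hard states).** *Let $L\le2^{m/50}$, and set*

$$
\delta=\min\Big\{\frac12,\sqrt{\frac m{100L}}\Big\},\qquad\tau=2^{-m/25}.
$$

*There are distinct nonzero $u_1,\dots,u_L$, encoded states $\rho_s$ for $s\in\{\pm1\}^L$, and functions $\tilde x_u(s)$ such that:*

1. *Each $\tilde x_u$ is zero or has the form $\delta^{|S|}s_S$ for a set $S$ depending only on $u$. Also, $\tilde x_{u_i}(s)=\delta s_i$.*
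2. *For all but a fraction $\tau$ of the strings $s$, we have $\max_u|\mathrm{Tr}[Q_u\rho_s]-\tilde x_u(s)|\le4\tau$.*

*Proof.* Choose the $u_i$ independently and uniformly, and put $u(S)=\sum_{i\in S}u_i$. Let $\rho_s$ be the normalization of the positive definite operator

$$
\prod_{i=1}^L(\mathbb I+\delta s_iQ_{u_i})=\sum_{S\subseteq[L]}\delta^{|S|}s_S\,Q_{u(S)} .\tag{5}
$$

Call $S$ *short* if $\delta^{|S|}\ge2^{-m/8}$, and *long* otherwise. For large $m$, the empty set and all singletons are short. We have

$$
\sum_S\delta^{2|S|}=(1+\delta^2)^L\le e^{m/100}\le2^{m/60}.\tag{6}
$$

There are consequently at most $2^{m/4+m/60}=2^{4m/15}$ short sets. Two distinct sets have the same $u(S)$ with probability $2^{-m}$. Thus $S\mapsto u(S)$ is injective on short sets, except with probability at most $2^{-7m/15}$.

The contribution of the long sets to the coefficient of $Q_u$ in Eq. (5) is

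$$
J_u(s)=\sum_{S\text{ long},\ u(S)=u}\delta^{|S|}s_S .
$$

For uniform $s$, the quantity $\sum_u\mathbb E_s[J_u^4]$ is the sum of $\delta^{|S_1|+\dots+|S_4|}$ over quadruples of long sets satisfying

$$
S_1\triangle S_2\triangle S_3\triangle S_4=\emptyset,\qquad u(S_1)=u(S_2)=u(S_3)=u(S_4).
$$

By Eq. (6), the quadruples of four equal sets contribute at most $2^{-m/4}2^{m/60}=2^{-7m/30}$. Any other quadruple satisfies the second condition with probability at most $2^{-m}$. The first condition says that each $i$ lies in zero, two or four of the sets. The expected contribution of these other quadruples is therefore at most

$$
2^{-m}(1+6\delta^2+\delta^4)^L\le2^{-m+7m/60}.
$$

By Markov's inequality, $\sum_u\mathbb E_s[J_u^4]\le2^{-m/5}=\tau^5$, except with probability at most $2\cdot2^{-m/30}$.

Fix $u_1,\dots,u_L$ for which both this bound and the injectivity hold. Injectivity makes the $u_i$ distinct and nonzero. Set $\tilde x_u=\delta^{|S|}s_S$ if $u=u(S)$ for a short $S$, and $\tilde x_u=0$ otherwise. This gives the first claim.

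By Markov's inequality again, $\max_u|J_u(s)|\le\tau$ for all but a fraction $\tau$ of the strings $s$. Equation (5) gives $\mathrm{Tr}[Q_u\rho_s]=(\tilde x_u+J_u)/(1+J_0)$. For those $s$, this differs from $\tilde x_u$ by at most $2\tau/(1-\tau)\le4\tau$. ∎

**Lemma 7 (Parity queries).** *Let $s\in\{\pm1\}^L$ be uniform, and let $V=\sum_is_i$. If a randomized algorithm computes $\hat V$ from at most $L/4$ adaptively chosen parities $s_S$, then $\mathbb E[(\hat V-V)^2]\ge L/2$.*

*Proof.* Condition on the randomness of the algorithm and on the answers. Identifying $\{\pm1\}^L$ with $\mathbb F_2^L$, the string $s$ is then uniform on an affine subspace of dimension $L-q$, where $q\le L/4$. Each coordinate $s_i$ is, up to sign, a character of the underlying linear space.

These characters separate points, so at least $L-q$ distinct nontrivial characters occur. There are only $L$ coordinates, so at least $L-2q$ of these characters occur exactly once. By orthogonality, the conditional variance of $V$ is at least $L-2q\ge L/2$. ∎

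Combining the three lemmas gives the lower bound.

**Theorem 4 (Optimality).** *There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $1\le T\le N\le2^{cn}$. For some $n$-qubit observable with $\|h\|_1=1$, every $(T,N)$-protocol of accuracy $\epsilon$ satisfies*

$$
\epsilon\ge c\left(\frac1{\sqrt N}+\min\left\{\frac1{\sqrt T},\frac{\sqrt n}T\right\}\right).
$$

*Proof.* It suffices to give one observable for each of the two terms.

For the first term, take $O=Z_1$ and the two states $(\mathbb I\pm\kappa Z_1/2)/2^n$. A copy of either state can be prepared from one $\pm1$ observation with mean $\pm\kappa/2$. Lemma 1 gives $\epsilon\ge\kappa/2=1/(8\sqrt N)$.

For the second term, choose an absolute constant $B$ such that the median of $B$ independent runs fails with probability at most $10^{-7}$. The median is a $(BT,BN)$-protocol. Apply Lemma 6 with $L=4BT$, which is allowed for $c\le1/2000$ and large $n$. Let

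$$
O=\frac1L\sum_{i=1}^LQ_{u_i}.
$$

Suppose, for a contradiction, that $\epsilon\le\delta/(4\sqrt L)$. Since $\delta/\sqrt L\ge1/(10L)$ and $L\tau\le2^{-m/50}$, we also have $4\tau\le\delta/(4\sqrt L)$ for large $n$.

Draw $s$ uniformly and run the median protocol on $\rho_s$. Call $s$ *good* if the second claim of Lemma 6 holds for it. For good $s$, we have $|\mathrm{Tr}[O\rho_s]-\delta V/L|\le4\tau$. A successful output $\hat o$ then satisfies

$$
|L\hat o/\delta-V|\le L(\epsilon+4\tau)/\delta\le\sqrt L/2.\tag{7}
$$

Now consider an ideal experiment in which each outcome is drawn from $p_{\tilde x_{u^*}(s)}$, in the notation of Lemma 4. For good $s$, this changes the conditional distribution of each outcome by at most $2^{-m}+2\tau\le3\tau$ in total variation. Couple the two experiments copy by copy. In the ideal experiment, Eq. (7) then fails with probability at most

$$
10^{-7}+\tau+3BN\tau\le2\cdot10^{-7}
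$$

for large $n$.

In the ideal experiment, all outcomes of one setting can be simulated from a single parity of $s$. The entire run therefore needs at most $BT=L/4$ parity queries.

Let $\hat V$ be $L\hat o/\delta$ clipped to $[-10\sqrt L,10\sqrt L]$. Since $\mathbb P[|V|>10\sqrt L]\le2e^{-50}$, we have $|\hat V-V|\le\sqrt L/2$ outside an event of probability at most $10^{-6}$. Using $\mathbb E[V^4]\le3L^2$ and the Cauchy–Schwarz inequality on that event, we get

$$
\mathbb E[(\hat V-V)^2]\le\frac L4+10^{-3}\,(10+3^{1/4})^2L<\frac L2 .
$$

This contradicts Lemma 7. Hence

$$
\epsilon>\frac{\delta}{4\sqrt L}=\min\left\{\frac1{8\sqrt L},\frac{\sqrt m}{40L}\right\},
$$

which is the claimed bound after decreasing $c$. ∎

The plain operator shadow and Theorem 1 with $M=\lfloor N/T\rfloor$ give the matching upper bound. This proves Eq. (1). Table I summarizes the comparison.

| Method | Settings | Copies |
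|---|---|---|
| Plain operator shadow [2] | $\mathcal O(\Lambda^2/\epsilon^2)$ | $\mathcal O(\Lambda^2/\epsilon^2)$ |
| Any linear protocol with Pauli settings | $\Omega(\Lambda^2/\epsilon^2)$ | unrestricted |
| This work | $\mathcal O(\sqrt n\,\Lambda/\epsilon)$ | $\mathcal O(\Lambda^2/\epsilon^2)$ |
| Any protocol with at most $2^{cn}$ copies | $\Omega(\sqrt n\,\Lambda/\epsilon)$ | $\Omega(\Lambda^2/\epsilon^2)$ |

*Table I. Worst-case costs over observables of Pauli $\ell_1$ norm $\Lambda$, for $\sqrt n\le\Lambda/\epsilon\le2^{cn/3}$. In the second row, $\epsilon$ is the root mean squared error.*

### C. Protocols tailored to the observable

A particular observable may need far fewer than $\|h\|_1^2/\epsilon^2$ copies. The quadratic saving still holds relative to the best protocol that measures Pauli strings. The proof uses the duality between estimating a linear functional and testing two hypotheses, as in Donoho and Liu [19].

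**Theorem 5 (Square-root law for every observable).** *Suppose a protocol has accuracy $\epsilon$ for $O$ using $N$ two-outcome Pauli measurements, chosen adaptively and with any number of settings. Then a nonadaptive protocol has accuracy $3\epsilon$ for $O$ using $\mathcal O(N)$ copies and $\mathcal O(\sqrt{nN})$ distinct Pauli strings.*

*Proof.* Let $\kappa=1/(4\sqrt N)$. Take any traceless Hermitian $\Delta$ with

$$
\max\Big\{\|\Delta\|_{\rm tr},\ \kappa^{-1}\max_P|\mathrm{Tr}[P\Delta]|\Big\}\le1,\tag{8}
$$

where $P$ ranges over Pauli strings. Its positive and negative parts $\Delta_\pm$ have a common trace $b\le1/2$. The states $\rho_\pm=\Delta_\pm+(1-b)\mathbb I/2^n$ satisfy the hypothesis of Lemma 1 for every nonidentity Pauli string. Hence $|\mathrm{Tr}[O\Delta]|\le2\epsilon$.

The dual of a maximum of two norms is the infimal convolution of their duals. The duals of the two norms in Eq. (8) are the spectral norm and $\kappa$ times the Pauli $\ell_1$ norm. The annihilator of the traceless matrices consists of the multiples of $\mathbb I$. We can therefore write

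$$
O=a\mathbb I+O'+O'',\qquad\kappa\|h'\|_1+\|O''\|_\infty\le2\epsilon,
$$

where $h'$ is the coefficient vector of $O'$. Dropping $O''$ changes the expectation value by at most $2\epsilon$. Apply Corollary 1 to $O'$ with $\Lambda=8\epsilon\sqrt N$. ∎

## V. Application for fidelity estimation

Let $O=|\psi\rangle\langle\psi|$ be a pure target state, and let $F=\mathrm{Tr}[O\rho]$. The method of Ref. [1] samples $\mathcal O(1/\epsilon^2)$ strings, and that of Ref. [2] samples $\mathcal O(\|h\|_1^2/\epsilon^2)$. Corollary 1 keeps the copy complexity of Ref. [2]. It improves both bounds on the number of settings once $\epsilon\ll1/(\sqrt n\,\|h\|_1)$.

The target also provides a natural starting point, $\sigma_0=(|\psi\rangle\langle\psi|+\mathbb I/2^n)/2$. Its eigenvalue on $|\psi\rangle$ is at least $1/2$, and its other eigenvalues equal $2^{-n-1}$. Hence

$$
D(\rho\|\sigma_0)\le-\mathrm{Tr}[\rho\ln\sigma_0]\le\big(1+n(1-F)\big)\ln2 .
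$$

If $1-F=\mathcal O(1/n)$, Theorem 1 needs only $\mathcal O(\|h\|_1/\epsilon)$ settings, whatever the noise and however small $\epsilon$ is. If this promise fails, the estimate remains unbiased.

## VI. Conclusion

We determined the worst-case trade-off between settings and copies for observables of a given Pauli $\ell_1$ norm. At high precision, an operator shadow can be quadratically smaller than Monte Carlo sampling suggests, at the price of a factor $\sqrt n$. Both this factor and nonlinear post-processing are necessary. The lower bound is asymptotic in $n$, and we did not optimize its constants.

We leave two questions open. The hard observables of Theorem 4 have commuting terms, so they do not show whether the factor $\sqrt n$ persists when a setting may be an entangling Clifford basis. Also, Theorem 3 concerns algorithms that query only the terms of $O$. We do not know whether measuring other strings allows an efficient algorithm in general.

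## Appendix A: Proof of Theorem 2

We use a log-determinant regularizer, following Christiano [20]. Write $P_i=\varsigma_iA_{a_i}A_{b_i}$ with $\varsigma_i=\pm1$. Let $\mathcal C$ be the set of real positive semidefinite $m\times m$ matrices with unit diagonal. The matrix $\Gamma_{ab}=\mathrm{Re}\,\mathrm{Tr}[A_aA_b\rho]$ belongs to $\mathcal C$, and $x_i=\varsigma_i\Gamma_{a_ib_i}$. Define

$$
R(C)=4m\ln2-4\ln\det(\mathbb I+C),\qquad
\Phi(\theta)=\max_{C\in\mathcal C}\Big\{\sum_i\theta_i\varsigma_iC_{a_ib_i}-R(C)\Big\}.
$$

The eigenvalues of $\mathbb I+C$ are at least one and have mean two. Thus $0\le R\le4m\ln2$ on $\mathcal C$, and $R(\mathbb I)=0$. It follows that $\Phi(0)=0$. Taking $C=\Gamma$ gives $\Phi(\theta)\ge\langle\theta,x\rangle-4m\ln2$.

Put $G=\mathbb I+C$. For all $a,b$, the second derivative of $R$ in a symmetric direction $\Delta$ is

$$
4\,\mathrm{Tr}\big[(G^{-1/2}\Delta G^{-1/2})^2\big]\ge\frac{4\Delta_{ab}^2}{G_{aa}G_{bb}}=\Delta_{ab}^2 .
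$$

The inequality follows by evaluating $G^{-1/2}\Delta G^{-1/2}$ between the vectors $G^{1/2}e_a$ and $G^{1/2}e_b$. The maximizer $C^*$ is therefore unique, and $\Phi$ is differentiable with $\partial_i\Phi=\varsigma_iC^*_{a_ib_i}$. Moreover, the objective at any $C\in\mathcal C$ is at most

$$
\Phi(\theta)-\tfrac12\max_{a,b}(C_{ab}-C^*_{ab})^2 .\tag{A1}
$$

Consequently,

$$
\Phi(\theta+ge_i)\le\Phi(\theta)+g\,\partial_i\Phi(\theta)+\max_{d\in\mathbb R}\big(gd-d^2/2\big).
$$

The last term equals $g^2/2$, so $\Phi$ is a potential of size $D=4m\ln2$.

It remains to allow for approximate optimization. In each round, solve the convex program to additive error $\eta^2/2$, where $\eta=1/\sqrt T$, and read $z_t$ from the resulting feasible matrix. Then $|g_t|\le2$ and $\|\theta_t\|_1\le2T$, so the ellipsoid method does this in polynomial time. By Eq. (A1), every coordinate of $z_t$ is within $\eta$ of the corresponding coordinate of $\nabla\Phi(\theta_t)$.

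The vector $z_t$ still depends only on earlier rounds, so the unbiasedness and the variance identity of Lemma 2 are unaffected. The right side of Eq. (3) increases by at most $\eta|g_t|\le g_t^2/4+\eta^2$. Summing gives

$$
\sum_t\mathbb E[g_t^2]\le4\,(D+1+T/M),
$$

which proves the theorem. ∎

## Appendix B: Proof of Theorem 3

The reduction follows the use of local generators for hardness of learning [18]. For a seed $w\in\{\pm1\}^r$, write the $i$-th output of $\mathcal G_r$ as $s_i=f(w_{i_1},\dots,w_{i_k})$. For large $r$, the tuples $(i_1,\dots,i_k)$ are distinct, since two identical output bits would give a distinguisher.

Use one qubit labelled $0$ and $k$ registers of $r$ qubits each. Let

$$
P_i=Z_0\prod_{b=1}^kZ_{b,i_b},\qquad O_r=\frac1L\sum_{i=1}^LP_i .
$$

Expand $f(y)=\sum_{S\subseteq[k]}\hat f(S)\prod_{b\in S}y_b$, and put $\beta=1/\sum_S|\hat f(S)|$. Parseval's identity gives $2^{-k/2}\le\beta\le1$.

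Define a diagonal state $\rho_w$ as follows. Draw $S$ with probability $\beta|\hat f(S)|$, and give qubit $0$ the $Z$-eigenvalue $\mathrm{sign}\,\hat f(S)$. Write $w$ in register $b$ if $b\in S$, and write the all-$(+1)$ string otherwise. Then

$$
\mathrm{Tr}[P_i\rho_w]=\beta\sum_S\hat f(S)\prod_{b\in S}w_{i_b}=\beta s_i .
$$

Let $\epsilon=\beta/(10\sqrt L)$. Suppose a polynomial-time algorithm has accuracy $\epsilon$ with at most $L/2$ queries, for infinitely many $r$. Given any $s\in\{\pm1\}^L$, run it with the answers $\beta s_i$. Reject if it exceeds its time or query bound. Otherwise accept exactly when its output is within $\epsilon$ of $\beta\sum_is_i/L$.

If $s$ is an output of the generator, this test accepts with probability at least $2/3$. If $s$ is uniform, at least $L/2$ unqueried signs remain independent and uniform. Acceptance requires their sum to lie in a fixed interval of length $\sqrt L/5$. That interval contains at most $\sqrt L/10+1$ attainable values, each of probability at most $\sqrt{2/L}$. The test therefore accepts with probability at most $\sqrt2/10+o(1)$.

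This contradicts Assumption 1. The algorithm thus needs more than $L/2=\beta^2/(200\epsilon^2)\ge2^{-k}/(200\epsilon^2)$ queries. ∎
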